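# When Is Conformal Calibration Optimal for the Feature-based Newsvendor? A Sharp Threshold in the Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A misspecified demand forecast can be corrected by adding a conformal quantile of nearby residuals. Cao (2024) bounds the conditional service-level error of this correction through a gap function and a pair of margin functions. We determine, up to constant factors, the smallest service-level error, regret, and confidence interval length that these assumptions allow. The answer has a phase transition. Suppose the lower and upper margin functions are $c_2\Delta^a$ and $c_1\Delta^a$, with $c_1>c_2$. Then conformal calibration is rate-optimal if and only if $c_1/c_2\ge 3^{|a-1|}$. Below this threshold, a new calibration rule is polynomially better and is itself optimal. Under constant forecast bias, it reduces the conditional service-level error from order $n^{-1/2}$ to order $n^{-1}$. The dichotomy extends to convex or concave margins, general gap functions, and general feature distributions. We also find the rate inside the critical window and the cost of not knowing which regime holds.

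## 1. Introduction

In the feature-based newsvendor problem, a retailer observes a context, such as the weather or a store location, and would like to order the critical quantile of demand in that context. The forecast of this quantile usually comes from a model that is wrong. Cao (2024) proposes to pool held-out residuals from similar contexts and to shift the forecast by their conformal quantile.

Two assumptions support this method. A *gap function* limits how much the forecast bias differs between contexts. Two *margin functions*, $\underline h$ and $\bar h$, bound from below and above the probability that demand falls within a given distance of the critical quantile. The resulting conditional guarantee is much weaker than the unconditional one. With $n$ calibration points, constant bias, and power-law margins, it gives a service-level error of order $\sqrt{\log n/n}$, compared with $1/n$ on average over contexts.

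This leaves two questions. First, can the conditional guarantee be improved under the same assumptions? Second, if it can, is it enough to choose better pooling regions or weights?

The answer to the first question depends on how the two margin functions compare when the distance is *tripled*. The upper margin function enters the existing bound only to convert an error in the order into an error in service level. However, it also carries information about where the quantile is. If the margins are nonlinear, the quantile lies in a valley or on a peak of the demand distribution. If they are also close to each other, no second valley or peak fits nearby, and the quantile can be located from the shape of the data. Once there is room for a second one, this information no longer improves the worst-case rate.

The answer to the second question is no. A quantile of the residuals with context-dependent weights cannot use this shape information.

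### 1.1 Our Contributions

(I) *Minimax rates.* We give matching upper and lower bounds, without logarithmic gaps, for service-level error, regret, and interval length (Theorem 1). For power-law margins, the exponents jump at $c_1/c_2=3^{|a-1|}$ (Corollary 1).

(II) *Algorithm.* We attain the faster rates with a rule that compares counts in intervals of lengths $\Delta$ and $3\Delta$. Every weighted-quantile rule whose weights depend only on contexts is confined to the slower rates (Theorem 2).

(III) *Behavior near the threshold.* Under constant bias, at relative distance $\epsilon$ below the threshold, the optimal service-level error has order $\min\{n^{-1/2},(n\epsilon^2)^{-1}\}$ (Theorem 3). If the regime is unknown, one rule attains $1/n$ below the threshold and $\sqrt{\log n/n}$ above it, and this logarithm is necessary (Theorem 4).

## 2. Literature Review

*Data-driven Newsvendor.* Ban and Rudin (2019) study ordering with features, and Besbes et al. (2023) analyze weighted empirical policies. Our model is that of Cao (2024), who gives no minimax lower bounds. The closest lower bound is due to Chen and Ma (2024). Without contexts, and with only a lower margin $c_2\Delta^a$, $a\ge1$, they show that the empirical quantile attains the minimax regret $n^{-(a+1)/(2a)}$. We show that this rate survives the addition of an upper margin $c_1\Delta^a$ exactly when $c_1/c_2\ge3^{a-1}$.

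*Conformal Prediction.* Min et al. (2026) and Conrad et al. (2026) bound the conditional coverage error of localized methods, including that of Hore and Barber (2025). Their calibration terms decay as the inverse square root of the local sample size. Areces et al. (2024) and Isaev et al. (2026) prove square-root lower bounds for coverage given the calibration sample. Ohn (2026) proves coverage lower bounds subject to a requirement on volume. Our lower bounds apply to coverage averaged over the calibration sample, and we identify margin classes in which the square-root rate is beaten.

*Nonregular Estimation.* When a distribution function grows like $\Delta^a$ at a quantile, the sample quantile converges at rate $n^{-1/(2a)}$ (Knight 1998; see Paul and Kuchibhotla 2024 for inference). In parametric families, a cusp or pole of the density can be located at rate $n^{-1/a}$ for $a<2$ (Prakasa Rao 1968, Ibragimov and Has'minskii 1981). Similar exponents arise for support boundaries (Härdle et al. 1995). Compton and Valiant (2025) screen candidate centers by interval counts, as our algorithm does, for symmetric log-concave mixtures.

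It is therefore classical that a singularity can speed up estimation. Our class has no parametric form, symmetry, or unimodality, and its members may have many singularities. To our knowledge, the tripling criterion, the threshold, and the constructions that establish it are new.

## 3. Model

### 3.1 Problem Setup

Contexts lie in a separable metric space $(\mathcal X,\xi)$ and have law $\mu$. We fix a target context $x_0$ in the support of $\mu$, with $\mu(\{x_0\})=0$. Let $\alpha\in(0,1)$ be the critical ratio and $q^*_\alpha(x)$ the conditional $\alpha$-quantile of demand.

We condition on the training set, so the predictor $\hat q_\alpha$ is fixed. The calibration set consists of $n$ i.i.d. pairs $(X_i,Y_i)$, with scores $s_i=Y_i-\hat q_\alpha(X_i)$. Let $F_x$ be the distribution function of the score given $X=x$. Its $\alpha$-quantile is the bias $b(x)=q^*_\alpha(x)-\hat q_\alpha(x)$.

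Write $\theta=b(x_0)$. A *rule* is any real-valued, possibly randomized, function $\hat\theta$ of the calibration set. It orders $\hat q_\alpha(x_0)+\hat\theta$. To keep worst-case regret finite, we assume $|\theta|\le M$ for a known $M\ge1$.

**Assumption 1 (Gap Function).** For all $x,x'$, we have $|b(x)-b(x')|\le\kappa(\xi(x,x'))$.

**Assumption 2 (Margin Condition).** For all $x$ and $0<\Delta\le1$, both $F_x(b(x)+\Delta)-\alpha$ and $\alpha-F_x(b(x)-\Delta)$ lie in $[\underline h(\Delta),\bar h(\Delta)]$.

These are the assumptions of Cao (2024), with the training size suppressed in $\kappa$. We impose the margin condition only locally, since power-law margins cannot hold at all distances. We add the following conditions on the three functions.

**Assumption 3 (Regularity).**

(I) The function $\kappa$ is continuous, nondecreasing, and subadditive, with $\kappa(0)=0$.

(II) Each $h\in\{\underline h,\bar h\}$ vanishes only at $0$. For some $0<p\le\bar p$, it satisfies $\lambda^ph(\Delta)\le h(\lambda\Delta)\le\lambda^{\bar p}h(\Delta)$ whenever $\lambda\ge1$ and $\lambda\Delta\le1$. Moreover, $\underline h$ is convex or concave.

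(III) We have $\bar h\ge\rho_0\underline h$ for some $\rho_0>1$, and $\bar h(1)<\min\{\alpha,1-\alpha\}$.

Let $\mathcal P$ be the class of instances satisfying Assumptions 1 and 2 and $|\theta|\le M$. The *service-level error* and the *regret* (excess pinball loss at $x_0$) of a rule are
$$
\mathcal E(\hat\theta)=\sup_{\mathcal P}\big|\mathbb E F_{x_0}(\hat\theta)-\alpha\big|,\qquad
\mathcal R(\hat\theta)=\sup_{\mathcal P}\mathbb E\int_\theta^{\hat\theta}(F_{x_0}(t)-\alpha)\,dt .
$$
Their infima over all rules are $\mathcal E_n$ and $\mathcal R_n$. For a fixed $\delta\in(0,1/4]$, let $\mathcal W_n$ be the minimax expected length of an interval that contains $\theta$ with probability at least $1-\delta$ on every instance.

Unless stated otherwise, the constants $c$ and $C$, and those implicit in $\asymp$, may depend on the class and on $\delta$. They do not depend on $n$, the instance, or the rule. All rate statements are for sufficiently large $n$.

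### 3.2 Preliminary: Conformal Calibration

For a bias tolerance $\tau\ge0$, define the pooling region and its expected sample size:
$$
\mathcal B(\tau)=\{x:\kappa(\xi(x,x_0))\le\tau\},\qquad N(\tau)=n\,\mu(\mathcal B(\tau)).
$$
If $k$ contexts fall in $\mathcal B(\tau)$, the conformal correction $\tilde\theta$ is the pooled score of rank $\min\{\lceil\alpha(k+1)\rceil,k\}$, projected onto $[-M,M]$. We set $\tilde\theta=0$ if $k=0$.

Theorems 2 and 3 of Cao (2024) bound its service-level error by an expression of the form
$$
\bar h(\Delta+\tau)+\exp\big(-2k\,\underline h(\Delta)^2\big). \tag{1}
$$
The main issue is whether the square in (1) is necessary.

## 4. Calibration by Tripling

Define the *tripling index* of the margin functions by
$$
T(\Delta)=\max\left\{\frac{\underline h(3\Delta)}{3\bar h(\Delta)},\ \frac{3\underline h(\Delta)}{\bar h(3\Delta)}\right\}.
$$
We call the margins *revealing* if $T\ge1+\epsilon$ on $(0,r_0]$ for some $\epsilon\in(0,1]$ and $r_0\in(0,1/4]$. We call them *concealing* if $T\le1$ on some such interval $(0,r_0]$.

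**Example 1 (Power-law Margins).** Let $\underline h(\Delta)=c_2\Delta^a$, $\bar h(\Delta)=c_1\Delta^a$, and $\rho=c_1/c_2>1$. Then $T\equiv\rho^*/\rho$, where
$$
\rho^*=3^{|a-1|}.
$$
The margins are revealing if $\rho<\rho^*$ and concealing otherwise. In particular, linear margins are always concealing. So are power laws in which $\bar h$ has a smaller exponent than $\underline h$. ♣

**Example 2 (Bimodal Demand).** Let $s=b(X)+\gamma(X)Z$, where $Z$ is independent of $X$ and has density proportional to $|z|$ around its $\alpha$-quantile $0$. The scale $\gamma(x)\in[\underline\gamma,\bar\gamma]$ may vary arbitrarily with $x$. Then $a=2$ and $\rho=(\bar\gamma/\underline\gamma)^2$. These margins are revealing exactly when $\bar\gamma/\underline\gamma<\sqrt3$. ♣

### 4.1 Algorithm

Let $m_+(t,\Delta)$ and $m_-(t,\Delta)$ count the pooled scores in $(t,t+\Delta]$ and $(t-\Delta,t]$, respectively. A candidate correction $t$ *passes at scale* $\Delta$ if
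$$
\begin{aligned}
\min_\pm m_\pm(t,3\Delta)&>3\max_\pm m_\pm(t,\Delta)&&\text{(valley test, used when $\underline h$ is convex)},\\
\max_\pm m_\pm(t,3\Delta)&<3\min_\pm m_\pm(t,\Delta)&&\text{(peak test, used when $\underline h$ is concave)}.
\end{aligned}
$$

**Algorithm 1 (Calibration by Tripling).**

1. Pool the scores with $X_i\in\mathcal B(\tau)$ and compute $\tilde\theta$.
2. For $0<r\le r_0$, let $\mathcal C(r)$ be the set of $t\in[\tilde\theta-r_0,\tilde\theta+r_0]$ that pass at every scale in $[r,r_0]$.
3. If $\mathcal C(r_0)$ is empty, return $\tilde\theta$.
4. Otherwise, take the smallest $r\in\{r_0,r_0/2,r_0/4,\dots\}$ with $\mathcal C(r)\neq\emptyset$. Return $\inf\mathcal C(r)$, projected onto $[-M,M]$.

The smallest $r$ exists because passing at scale $r$ requires two distinct scores within distance $6r$. The tests do not use the values of the margin functions. Their key property holds for every dataset.

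**Lemma 1.** *Two points at distance $2\Delta$ cannot both pass at scale $\Delta$. Hence $\mathcal C(r)$ has diameter at most $2r$.*

It is therefore enough that the true correction passes down to a small scale. At scale $\Delta$, this requires the local counts to be accurate up to a fixed relative error, which takes about $1/\underline h(\Delta)$ pooled points. The conformal quantile needs about $1/\underline h(\Delta)^2$.

### 4.2 Statistical Guarantees and Lower Bounds

For $j\in\{1,2\}$, define
$$
\Delta_n^{(j)}=\min\{\Delta\in(0,1]:N(\Delta)\,\underline h(\Delta)^j\ge1\}. \tag{2}
$$
Because $N$ is nondecreasing, right-continuous, and positive on $(0,1]$, this minimum exists for large $n$ and tends to zero.

**Theorem 1 (Minimax Rates).** *Suppose Assumption 3 holds. Set $\Delta_n=\Delta_n^{(2)}$ if the margins are concealing, and $\Delta_n=\Delta_n^{(1)}$ if they are revealing. In both cases,*
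$$
\mathcal E_n\asymp\bar h(\Delta_n),\qquad \mathcal R_n\asymp\Delta_n\bar h(\Delta_n),\qquad \mathcal W_n\asymp\Delta_n .
$$
*With $\tau=\Delta_n$, these rates are attained by the conformal correction in the concealing case and by Algorithm 1 in the revealing case. The interval is the estimate plus or minus $C\Delta_n$.*

The upper bound also holds for the stronger criterion $\mathbb E|F_{x_0}(\hat\theta)-\alpha|$. The lower bound shows that averaging over the calibration sample, which lets overcoverage offset undercoverage, does not improve the rate.

The concealing case rests on a *decoy*. For $a=2$, replace a V-shaped density by a W-shaped one with zeros at $-u$ and $u$. When $\rho\ge3$, the margin condition permits either zero to be the quantile. Moving mass of order $u^2$ from one distant tail to the other switches the quantile between the zeros and leaves the density near them unchanged. Detecting this move takes about $u^{-4}$ samples. The number three appears because an interval starting at one zero meets at most three low-density flanks: one of its own zero and two of the other.

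We next turn to the second question. Call a rule *coverage-based* if $\mathbf 1\{\hat\theta\le0\}$ is determined by the pairs $(X_i,\mathbf 1\{s_i\le0\})$ and independent randomness. This includes every rule of the form
$$
\hat\theta=\inf\Big\{t:\sum_i w_i\mathbf 1\{s_i\le t\}\ge\ell\Big\},
$$
projected onto $[-M,M]$, whose weights $w_i$ and level $\ell$ depend only on contexts and independent randomness. Ball, nearest-neighbor, kernel, and randomly localized calibration have this form when their tuning does not use the scores.

**Theorem 2 (Limit of Reweighting).** *Under Assumption 3, every coverage-based rule satisfies $\mathcal E(\hat\theta)\ge c\,\bar h(\Delta_n^{(2)})$ and $\mathcal R(\hat\theta)\ge c\,\Delta_n^{(2)}\bar h(\Delta_n^{(2)})$, even if the margins are revealing.*

## 5. Quality vs. Quantity of Data

Throughout this section, the margins are $c_2\Delta^a$ and $c_1\Delta^a$, with $\rho=c_1/c_2>1$, and we take $r_0=1/4$.

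### 5.1 Data Pooling

Suppose $\kappa(\xi)=\xi^\beta$ with $0<\beta\le1$, and a small ball of radius $\xi$ around $x_0$ has probability of order $\xi^\iota$. Then $N(\Delta)\asymp n\Delta^{\iota/\beta}$, and solving (2) gives the following.

**Corollary 1 (Sharp Threshold).** *The minimax rates, and pooling radii that attain them, have the following orders.*

| | $\rho\ge3^{\lvert a-1\rvert}$ | $\rho<3^{\lvert a-1\rvert}$ |
|---|---|---|
| Pooling radius | $n^{-1/(2a\beta+\iota)}$ | $n^{-1/(a\beta+\iota)}$ |
| Interval length | $n^{-\beta/(2a\beta+\iota)}$ | $n^{-\beta/(a\beta+\iota)}$ |
| Service-level error | $n^{-a\beta/(2a\beta+\iota)}$ | $n^{-a\beta/(a\beta+\iota)}$ |
| Regret | $n^{-(a+1)\beta/(2a\beta+\iota)}$ | $n^{-(a+1)\beta/(a\beta+\iota)}$ |

*If instead $\kappa\equiv0$, all data are pooled and the last three rows hold with $\iota=0$.*

Revealing margins thus shift the balance toward quality: Algorithm 1 pools a polynomially smaller region.

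They also reverse a familiar comparison. Under a lower margin alone, a flatter distribution function makes the newsvendor problem harder. With $\kappa\equiv0$, the regret is $n^{-1}$ for $a=1$ and $n^{-3/4}$ for $a=2$. If $a=2$ and $\rho<3$, it becomes $n^{-3/2}$, so the flatter problem is the easier one.

### 5.2 The Critical Window

The exponents jump at $\rho^*$, but for finite $n$ the transition is gradual.

**Theorem 3 (Critical Window).** *Let $\kappa\equiv0$ and $a\ne1$. Fix $c_2$ and $1<\rho_0<\rho^*\le\rho_1$ with $\rho_1c_2<\min\{\alpha,1-\alpha\}$. Uniformly over $\rho\in[\rho_0,\rho_1]$,*
$$
\mathcal E_n\asymp\min\left\{\frac1{\sqrt n},\ \frac1{n\epsilon^2}\right\},\qquad\text{where }\epsilon=\Big(\frac{\rho^*}{\rho}-1\Big)^+ .
$$

The improvement therefore begins when $\rho^*-\rho$ has order $n^{-1/4}$. Beyond that point, Algorithm 1 has the optimal dependence on $\epsilon$ without being given $\epsilon$.

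### 5.3 Data-Driven Approach

A decision maker may not know $\rho$. Define the *safeguarded rule* by projecting the output of Algorithm 1 onto the interval between the empirical score quantiles at levels $\alpha\pm\sqrt{\log n/n}$. When $\kappa\equiv0$, all it needs to know about the margins is whether $a>1$ or $a<1$.

**Theorem 4 (Unknown Regime).** *Let $\kappa\equiv0$ and $a\ne1$.*

(I) *The safeguarded rule has service-level error $O(1/n)$ on every class with $\rho<\rho^*$, and $O(\sqrt{\log n/n})$ on every class with $\rho\ge\rho^*$.*

(II) *There are a revealing class and a concealing class, both with exponent $a$, such that any sequence of rules with error $O(1/n)$ on the first has error at least $c\sqrt{\log n/n}$ on the second.*

In this setting, the minimum of (1) over $\Delta$ has order $\sqrt{\log n/n}$. Its logarithm can be removed on each class separately, by Theorem 1. It cannot be removed by a rule that also attains the fast rate on every revealing class.

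## 6. Concluding Remarks

Under concealing margins, which include linear margins, no method improves on the rates of locally pooled conformal calibration. Under revealing margins, the assumptions of Cao (2024) already allow polynomially better decisions. This gain requires the valley or peak to lie at the critical quantile, as Assumption 2 then asserts. A valley elsewhere in the demand distribution does not provide it.

Three cases remain open. First, we excluded margins whose ratio tends to one, where averaging over the calibration sample may reduce the service-level error further. Second, if the margins are neither revealing nor concealing, our proofs only place the rates between those for $\Delta_n^{(1)}$ and $\Delta_n^{(2)}$. Third, we determined the critical window only for constant bias.

## Appendix A. Upper Bounds

Assumption 3(II) makes both margin functions continuous and strictly increasing. Projection onto $[-M,M]$ never increases the distance to $\theta$.

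**Proof of Lemma 1.** Suppose $t$ and $t+2\Delta$ both pass at scale $\Delta$. Let $k_1,\dots,k_4$ be the counts in the four consecutive intervals of length $\Delta$ that partition $(t-\Delta,t+3\Delta]$. The valley tests give
$$
k_2+k_3+k_4>3\max\{k_1,k_2\},\qquad k_1+k_2+k_3>3\max\{k_3,k_4\}.
$$
The inequality whose right side contains the largest of the four counts is false. For peak tests, reverse the inequalities, replace maxima by minima, and use the smallest count.

Two points of $\mathcal C(r)$ are at most $2r_0$ apart. If they were more than $2r$ apart, both would pass at half their distance, which is impossible. ∎

The next lemma is the standard concentration bound of the same form as (1).

**Lemma 2.** *For $0<r\le1$, we have $\mathbb P(|\tilde\theta-\theta|>\tau+r)\le15\exp(-N(\tau)\underline h(r)^2)$.*

*Proof.* Put $v=\underline h(r)<1/2$. Given the pool size $k\ge1$, the pooled scores are i.i.d. Their distribution function is at least $\alpha+v$ at $\theta+\tau+r$ and at most $\alpha-v$ at $\theta-\tau-r$. The selected rank lies in $[\alpha k,\alpha k+2]$. Thus the event forces one of two binomial counts to deviate from its mean, in a specified direction, by at least $kv-1$.

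By Hoeffding's inequality, the conditional probability is at most
$$
2\exp\big(-2((kv-1)^+)^2/k\big)\le2e^2e^{-2kv^2}.
$$
The final bound also holds for $k=0$. Since $k$ is binomial with mean $N(\tau)$,
$$
\mathbb Ee^{-2kv^2}\le\exp\big(-N(\tau)(1-e^{-2v^2})\big)\le e^{-N(\tau)v^2}.\qquad∎
$$

**Lemma 3.** *Suppose the margins are revealing. There is $K\ge2$, depending only on the margins and $\epsilon$, such that for $r>0$ with $K\tau\le r\le r_0$, Algorithm 1 satisfies*
$$
\mathbb P(|\hat\theta-\theta|>4r)\le4\exp\big(-\epsilon^2N(\tau)\underline h(r)/220\big)+\mathbb P(|\tilde\theta-\theta|>r_0).
$$

*Proof.* If $\underline h$ is convex, the second ratio in $T$ is at most one. If it is concave, the first is. Hence, on $(0,r_0]$, we have respectively
$$
\underline h(3\Delta)\ge3(1+\epsilon)\bar h(\Delta)\qquad\text{or}\qquad3\underline h(\Delta)\ge(1+\epsilon)\bar h(3\Delta). \tag{3}
$$
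Either inequality implies $\bar h\le C\underline h$ on $(0,r_0]$. Put $\eta=\epsilon/8$.

*Expected counts.* Let $x\in\mathcal B(\tau)$ and $\Delta\in[r,3r_0]$. Since $|b(x)-\theta|\le\tau$, the $F_x$-probability of each of $(\theta,\theta+\Delta]$ and $(\theta-\Delta,\theta]$ lies between
$$
\underline h(\Delta-\tau)-\bar h(\tau)\qquad\text{and}\qquad\bar h(\Delta+\tau)+\bar h(\tau).
$$
Assumption 3 gives
$$
\underline h(\Delta-\tau)\ge(1-1/K)^{\bar p}\underline h(\Delta),\quad
\bar h(\Delta+\tau)\le(1+1/K)^{\bar p}\bar h(\Delta),\quad
\bar h(\tau)\le CK^{-p}\underline h(\Delta).
$$
For large enough $K$, it follows that
$$
(1-\eta)N(\tau)\underline h(\Delta)\le\mathbb Em_\pm(\theta,\Delta)\le(1+\eta)N(\tau)\bar h(\Delta).
$$

*Concentration.* Let $\Gamma_n$ be the empirical distribution function of $n$ independent uniform variables on $[0,1]$. For $v,\eta\in(0,1)$,
$$
\mathbb P\Big(\sup_{v\le t\le1}|\Gamma_n(t)/t-1|>\eta\Big)\le2e^{-nv\eta^2/3}.
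$$
This follows from Wellner (1978, Lemma 1). It is the Chernoff bound combined with Doob's inequality for the reverse martingale $\Gamma_n(t)/t$.

Each process $m_\pm(\theta,\cdot)$ counts i.i.d. pairs $(X_i,s_i)$ in nested sets, so it has the law of $n\Gamma_n(\mathbb Em_\pm(\theta,\cdot)/n)$. Also, $\eta^2(1-\eta)/3\ge\epsilon^2/220$. Therefore, except with probability $4\exp(-\epsilon^2N(\tau)\underline h(r)/220)$,
$$
(1-\eta)^2N(\tau)\underline h(\Delta)\le m_\pm(\theta,\Delta)\le(1+\eta)^2N(\tau)\bar h(\Delta)\qquad\text{for all }\Delta\in[r,3r_0].
$$

*Conclusion.* Since $(1+\eta)^2/(1-\eta)^2<1+\epsilon$, these bounds and (3) show that $\theta$ passes at every scale in $[r,r_0]$. Let $r'\in[r,2r)$ be a scale on the algorithm's grid. If also $|\tilde\theta-\theta|\le r_0$, then $\theta\in\mathcal C(r')$. The sets $\mathcal C(\cdot)$ are nested, so the output before projection lies in the closure of $\mathcal C(r')$. Lemma 1 gives $|\hat\theta-\theta|\le2r'\le4r$. ∎

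**Proof of the upper bounds in Theorem 1.** Take $\tau=\Delta_n$. By (2), we have $N(\tau)\underline h(\lambda\tau)^j\ge\lambda^p$ for $1\le\lambda\le1/\tau$. In particular, $N(\tau)\ge\lambda^p$ in this range.

In the concealing case, apply Lemma 2 with $r=\lambda\tau$. In the revealing case, apply Lemma 3 with $r=\lambda\tau$ and $\lambda\ge K$, and bound its last term by Lemma 2 with $r=r_0/2$. After adjusting constants, the respective estimator satisfies
$$
\mathbb P(|\hat\theta-\theta|>\lambda\Delta_n)\le Ce^{-c\lambda^p} \tag{4}
$$
whenever $\lambda\Delta_n\le r_0$. Since the error is at most $2M$, decreasing $c$ extends (4) to all $\lambda>0$. This gives the confidence interval.

For every $t$,
$$
|F_{x_0}(\theta+t)-\alpha|\le\frac{\bar h(|t|\wedge1)}{\bar h(1)}\le C\,\bar h(\Delta_n)\max\{1,|t|/\Delta_n\}^{\bar p}.
$$
The regret of the correction $\theta+t$ is at most $|t|$ times this bound. Integrating against (4) gives the other two upper bounds. ∎

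## Appendix B. Lower Bounds

We use Le Cam's two-point method (see Tsybakov 2009, Chapter 2). Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and total variation distance is at most $d_H$.

Let $\mathcal F(b)$ be the set of laws that satisfy the margin condition with quantile $b$. Put
$$
\psi(y)=\operatorname{sgn}(y)\,\underline h(|y|\wedge1),\qquad\sigma=\sqrt{\rho_0}.
$$
When we specify a distribution function only on an interval $[l,l')$, it equals $0$ below $l$ and $1$ from $l'$ on.

### B.1 Two Reductions

**Lemma 4.** *For every rule, every instance in $\mathcal P$, and every $\Delta\in(0,1]$, with $\pi=\mathbb P(|\hat\theta-\theta|\ge\Delta)$,*
$$
\mathcal E(\hat\theta)\ge\tfrac12(1-\rho_0^{-1})\,\bar h(\Delta)\,\pi,\qquad\mathcal R(\hat\theta)\ge\tfrac14\Delta\,\bar h(\Delta/2)\,\pi .
$$

*Proof.* Fix $L>1$. On $[-L,L)$, let $F^\uparrow(t)=\alpha+\bar h(t\wedge1)$ for $t\ge0$, and $F^\uparrow(t)=\alpha-\underline h(|t|\wedge1)$ for $t<0$. Define $F^\downarrow$ by exchanging $\bar h$ and $\underline h$. Both laws belong to $\mathcal F(0)$.

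On a ball around $x_0$, replace $F_x$ by $F^\uparrow(\cdot-b(x))$, or alternatively by $F^\downarrow(\cdot-b(x))$. Both new instances belong to $\mathcal P$. Since $\mu(\{x_0\})=0$, their sample laws converge in total variation to the original one as the ball shrinks. Thus, with expectations under the original instance,
$$
2\mathcal E(\hat\theta)\ge\mathbb E\big[(F^\uparrow-F^\downarrow)(\hat\theta-\theta)\big]\ge(1-\rho_0^{-1})\,\bar h(\Delta)\,\mathbb P(\Delta\le|\hat\theta-\theta|<L).
$$
Letting $L\to\infty$ proves the first claim.

Overshooting by at least $\Delta$ costs at least $(\Delta/2)\bar h(\Delta/2)$ under $F^\uparrow$. Undershooting by at least $\Delta$ costs as much under $F^\downarrow$. One of these events has probability at least $\pi/2$ under the original instance. Shrinking the ball proves the second claim. ∎

**Lemma 5.** *Let $j\in\{1,2\}$. Suppose that for all small $u>0$ there are laws $F_u^\pm\in\mathcal F(\pm u)$, measurable in $u$, with $d_H^2(F_u^+,F_u^-)\le C\underline h(u)^j$. Then the three lower bounds of Theorem 1 hold with $\Delta_n=\Delta_n^{(j)}$.*

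*Proof.* Let $F_0^+=F_0^-$ be any law in $\mathcal F(0)$. For $\zeta\in(0,1/2]$, put
$$
u(x)=\big(\zeta\Delta_n-\kappa(\xi(x,x_0))\big)^+ .
$$
Consider the two instances $F_x=F^\pm_{u(x)}$, which have $\theta=\pm\zeta\Delta_n$. They satisfy Assumption 1 because $\kappa$ is nondecreasing and subadditive.

The instances differ only on $\mathcal B(\Delta_n/2)$. By the minimality in (2), their sample laws satisfy
$$
d_H^2(\mathbb P_+,\mathbb P_-)\le CN(\Delta_n/2)\,\underline h(\zeta\Delta_n)^j\le C(2\zeta)^{pj}N(\Delta_n/2)\,\underline h(\Delta_n/2)^j\le C(2\zeta)^{pj}.
$$
Choose $\zeta$ so that their total variation distance is at most $1/4$. Then
$$
\mathbb P_+(\hat\theta\le0)+\mathbb P_-(\hat\theta>0)\ge3/4. \tag{5}
$$
On one instance, the error is therefore at least $\zeta\Delta_n$ with probability at least $3/8$. Lemma 4 and Assumption 3(II) give the bounds on $\mathcal E_n$ and $\mathcal R_n$.

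A valid confidence interval contains both $\zeta\Delta_n$ and $-\zeta\Delta_n$ with $\mathbb P_+$-probability at least $1-2\delta-1/4\ge1/4$. This gives the bound on $\mathcal W_n$. ∎

### B.2 The Revealing Case of Theorem 1

On $[-2,2)$, define
$$
F_u^\pm(y)=\alpha+\operatorname{median}\{\psi(y\mp u),\ \sigma\psi(y),\ \sigma^2\psi(y\mp u)\}.
$$
The median of three nondecreasing functions is nondecreasing and lies between any two of them. Hence $F_u^\pm\in\mathcal F(\pm u)$.

Choose $K>1$ with $(1-1/K)^{\bar p}\ge1/\sigma$ and $(1+1/K)^{\bar p}\le\sigma$. For $|y|\ge Ku$, the ratio $\psi(y\mp u)/\psi(y)$ lies in $[1/\sigma,\sigma]$, so both medians equal $\sigma\psi(y)$. The two laws thus agree outside $[-Ku,Ku]$, and
$$
d_H^2(F_u^+,F_u^-)\le4\sigma\underline h(Ku)\le C\underline h(u).
$$
Lemma 5 applies with $j=1$. ∎

### B.3 The Concealing Case of Theorem 1

Let $D_u(y)=\min\{|y-u|,|y+u|\}$.

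**Lemma 6 (Decoy).** *Let $g$ be continuous, increasing, and convex or concave on $[0,\Delta]$, with $g(0)=0$. If $I$ is an interval of length $\Delta$ with an endpoint at $u$ or $-u$, then $\int_Ig'(D_u(y))\,dy$ lies between $g(\Delta)$ and $3g(\Delta/3)$.*

*Proof.* The set $\{y\in I:D_u(y)\le v\}$ has length at least $\min\{v,\Delta\}$. Its length is at most $\min\{3v,\Delta\}$, because the endpoint contributes at most $v$ and the other center at most $2v$.

Let $U$ be uniform on $I$. Then $D_u(U)$ lies stochastically between the uniform laws on $[0,\Delta/3]$ and $[0,\Delta]$. Since $g'$ is monotone, the integral $\Delta\,\mathbb Eg'(D_u(U))$ lies between its values under these two laws, which are $3g(\Delta/3)$ and $g(\Delta)$. ∎

Take $g(\Delta)=\underline h(3\Delta)/3$ if $\underline h$ is convex, and $g=\underline h$ if it is concave. In each case, the smaller of $g(\Delta)$ and $3g(\Delta/3)$ equals $\underline h(\Delta)$. Because $T\le1$, the larger is at most $\bar h(\Delta)$ for $\Delta\le r_0$.

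Let $y_0=r_0/2$ and $u<y_0/2$. Define an odd nondecreasing function $G_u$ by
$$
G_u(y)=\int_0^yg'(D_u(v))\,dv\quad(0\le y\le y_0),\qquad G_u(y)=\max\{G_u(y_0),\sigma\psi(y)\}\quad(y>y_0).
$$
Then $G_u(\pm u)=\pm g(u)$. On $[-2,2)$, let $F_u^\pm$ be the right-continuous version of $\alpha+G_u\mp g(u)$.

We check that $F_u^\pm\in\mathcal F(\pm u)$ for small $u$. The margins are continuous, so taking right-continuous versions does not affect the check.

- For $|y|\le y_0$, the required inequalities follow from Lemma 6.
- For $y>y_0$ with $y\mp u\le1$, the ratio $(\sigma\psi(y)\mp g(u))/\underline h(y\mp u)$ tends to $\sigma$ uniformly as $u\to0$. It therefore lies in $[1,\rho_0]$ for small $u$. In addition, $G_u(y_0)\mp g(u)\le\bar h(y_0\mp u)\le\bar h(y\mp u)$. Thus $G_u(y)\mp g(u)\in[\underline h(y\mp u),\bar h(y\mp u)]$.
- The case $y<-y_0$ follows by symmetry.

Since $|G_u|\le\bar h(1)$, the atoms at $\pm2$ have mass at least $\min\{\alpha,1-\alpha\}-\bar h(1)-g(u)$, which is bounded away from zero for small $u$. The two laws coincide on $(-2,2)$, and their masses at each endpoint differ by $2g(u)$. Consequently,
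$$
d_H^2(F_u^+,F_u^-)\le Cg(u)^2\le C\underline h(u)^2 .
$$
Lemma 5 applies with $j=2$. This completes the proof of Theorem 1. ∎

### B.4 Proof of Theorem 2

On $[-2,2)$, take $F_u^\pm(y)=\alpha+\psi(y\mp u)$. The indicator $\mathbf 1\{s\le0\}$ is Bernoulli with mean $\alpha\mp\underline h(u)$, so its two laws have $d_H^2\le C\underline h(u)^2$.

Repeat the proof of Lemma 5 with $j=2$, using the pairs $(X_i,\mathbf 1\{s_i\le0\})$ as the sample. Inequality (5) then holds for every coverage-based rule, and Lemma 4 gives both claims. ∎

## Appendix C. Proofs for Section 5

Here $\kappa\equiv0$, so we take $\tau=0$ and $N(0)=n$. We first show that a small change to the decoy reduces its margin ratio at one of the two centers. Let $\chi=\operatorname{sgn}(a-1)$ and
$$
w_\omega(y)=aD_1(y)^{a-1}\big(1+\chi\omega\,\mathbf 1\{-2\le y\le-1\}\big).
$$

**Lemma 7.** *There is $\omega_0\in(0,1)$, depending only on $a$, with the following property. For $0\le\omega\le\omega_0$ and every interval $I$ of length $\Delta>0$ with an endpoint at $1$, the ratio $\Delta^{-a}\int_Iw_\omega$ lies between $1$ and $3^{1-a}+\chi8^{-a}\omega$.*

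*Proof.* For intervals to the right of $1$, the ratio is $1$. Let $Q_\omega(\Delta)$ be the ratio for $[1-\Delta,1]$. If $\Delta\le2$, the perturbation has no effect, and the bound $3v$ in the proof of Lemma 6 improves to $2v$. Thus $Q_\omega(\Delta)$ lies between $1$ and $2^{1-a}$. For $\Delta\ge2$,
$$
Q_\omega(\Delta)=\frac{2+(\Delta-2)^a+\chi\omega\min\{\Delta-2,1\}^a}{\Delta^a}.
$$

By Lemma 6, $Q_0$ lies between $1$ and $3^{1-a}$. Strict Jensen's inequality for the three numbers $1,1,\Delta-2$ shows that it equals $3^{1-a}$ only at $\Delta=3$. It is continuous and tends to $1$ at infinity. Hence, outside $[5/2,4]$, it stays a fixed distance from $3^{1-a}$.

The perturbation moves $Q_0$ away from $3^{1-a}$, and by at least $8^{-a}\omega$ on $[5/2,4]$. If $\omega\le|2^a-2|$, it does not move the ratio past $1$. Indeed, $2^a+(\Delta-2)^a$ is at most $\Delta^a$ for $a>1$ and at least $\Delta^a$ for $a<1$. Taking $\omega_0$ small proves the claim. ∎

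**Proof of Theorem 3.** *Upper bound.* Integrating Lemma 2 gives $\mathbb E(|\tilde\theta-\theta|\wedge1)^a\le Cn^{-1/2}$. If $\epsilon>0$, apply Lemma 3 with $\min\{\epsilon,1\}$, which is comparable to $\epsilon$ because $\epsilon\le\rho^*$. For $0<r\le1/4$, this gives
$$
\mathbb P(|\hat\theta-\theta|>4r)\le4e^{-c\epsilon^2nr^a}+15e^{-cn}.
$$
Hence $\mathbb E(|\hat\theta-\theta|\wedge1)^a\le C/(n\epsilon^2)$. Finally, $|F_{x_0}(\theta+t)-\alpha|\le(|t|\wedge1)^a$. All constants are uniform in $\rho$.

*Lower bound.* The classes increase with $\rho$, so we may assume $\rho\le\rho^*$. Put $\omega=8^a\rho^*\epsilon$. If $\omega>\omega_0$, then $\epsilon$ is bounded below, and the bound $c/n$ from Theorem 1 for the class with ratio $\rho_0$ suffices.

Otherwise, let $A=c_1$ if $a>1$ and $A=c_2$ if $a<1$. Let $F^\pm$ have density $Au^{a-1}w_\omega(\pm y/u)$ on $(-1-u,1+u)$. Place the remaining mass at $-2$ and $2$ so that $F^\pm(\pm u)=\alpha$. By our choice of $\omega$, the ratio in Lemma 7 lies in $[1/\rho,1]$ if $a>1$ and in $[1,\rho]$ if $a<1$. Thus $F^\pm\in\mathcal F(\pm u)$ for small $u$.

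The densities differ by a factor $1+O(\omega)$ on a set of mass $O(u^a)$ and agree elsewhere. The atoms have mass at least $\min\{\alpha,1-\alpha\}-c_1(1+2u)^a$, which is bounded away from zero, and they differ by $O(u^a)$. Therefore
$$
d_H^2(F^+,F^-)\le C(\epsilon^2u^a+u^{2a}).
$$
Use these laws at every context, with $u^a=\zeta\min\{n^{-1/2},(n\epsilon^2)^{-1}\}$. For a small constant $\zeta$, inequality (5) holds. Lemma 4 then gives $\mathcal E_n\ge cu^a$. ∎

**Proof of Theorem 4.** (I) Put $z=\sqrt{\log n/n}$. The marginal law of the scores belongs to $\mathcal F(\theta)$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), the empirical distribution function is uniformly within $z$ of the true one, except with probability $2e^{-2nz^2}=2n^{-2}$.

On this event, the safeguarding interval contains $\theta$, and its endpoints are within $(2z/c_2)^{1/a}$ of $\theta$. The second fact gives error $O(z)$ on every class. By the first, projection does not increase the estimation error of Algorithm 1. The bound in the proof of Theorem 3 then gives $O(1/n)$ when $\rho<\rho^*$.

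(II) We use the change-of-measure argument of Brown and Low (1996). Fix a small $\omega\in(0,\omega_0]$ and a small $A>0$. Give both $F^+$ and $F^-$ the *same* density $Au^{a-1}w_\omega(y/u)$ on $(-1-u,1+u)$. Choose atoms at $-2$ and $2$ so that $F^\pm(\pm u)=\alpha$, and use these laws at every context.

By Lemma 7, $F^+$ lies in a revealing class that does not depend on $u$. Since $w_\omega/w_0\in[1-\omega,1+\omega]$, Lemma 6 places $F^-$ in a fixed class with ratio $\rho^*(1+\omega)/(1-\omega)$, which is concealing.

The laws differ only in their atoms, which are bounded away from zero and differ by $O(u^a)$. Set $u^a=\zeta\sqrt{\log n/n}$. For small $\zeta$,
$$
\mathbb E_+\big[(d\mathbb P_-/d\mathbb P_+)^2\big]\le(1+Cu^{2a})^n\le n^{1/4}.
$$
If a rule has error $O(1/n)$ on the revealing class, Lemma 4 gives $\mathbb P_+(\hat\theta\le0)=O(1/(nu^a))=O(n^{-1/2})$. By the Cauchy–Schwarz inequality, $\mathbb P_-(\hat\theta\le0)=O(n^{-1/8})$. Under $\mathbb P_-$, the estimation error thus exceeds $u$ with probability tending to one. Lemma 4, applied to the concealing class, gives service-level error at least $cu^a=c\zeta\sqrt{\log n/n}$. ∎
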